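\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\wh}{\widehat}

\title{The Detectability Frontier for Eigenspace Rotation in High Dimensions:\\
Calibrated Inference and Minimax Power}
\author{Claude}
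\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A window of $M$ returns on $N$ assets is followed by $s\le M$ fresh returns. We ask how small a movement $D=\|P_2-P_1\|_F$ of the population top-$K$ projector any test can detect, when the eigenvalues, the remaining eigenvectors and the daily volatilities are free to change. Returns are centered Gaussian vectors multiplied by arbitrary positive scales, $K$ is fixed, and $N/M\to c\in(0,\infty)$. Before and after the break, $\lambda_K\ge(1+\ell)\lambda_{K+1}$ and $\lambda_1$ is at most a large constant times the mean eigenvalue.
For $\ell^2>c$, $\sqrt N\ll s\ll N$ and principal angles bounded away from $\pi/2$, we prove that the minimax power at level $\alpha$ is
\[
\Phi\Bigl(\frac{\ell^2-c}{1+\ell}\cdot\frac{sD^2}{\sqrt{8KN}}-z_{1-\alpha}\Bigr)+o(1).
\]
It is attained by an explicit statistic that takes only $K$ as input and is asymptotically standard normal on the whole null hypothesis. No test has nontrivial worst-case power if $s=o(\sqrt N)$. The same is true for $s=o(N)$ if $\ell^2<c$ or if the rotation is a right angle.
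The usual monitor, the distance between the sample projectors of overlapping windows, does not reach this frontier. In a supercritical Gaussian one-spike model with $1\ll s\ll N$, a rotation by a fixed angle makes that distance \emph{smaller}, and its power tends to zero.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The leading eigenvectors of a rolling covariance estimate move from one date to the next, and whoever relies on them must decide whether the population eigenspace has moved too. \citet{Koman2026} studies this decision through the distance $\wh D$ between the top-$K$ sample projectors of two overlapping windows. For fixed dimension, that paper derives a first-order null law for $\wh D$ and an approximate \emph{detectability frontier}, the smallest rotation that $\wh D$ reveals after $s$ fresh observations.

Three things separate that analysis from the question behind it. The dimension of a return panel is comparable to the window length. The hypothesis of interest is that the \emph{eigenspace} is unchanged, which is much weaker than that the covariance is unchanged. And the frontier of one statistic does not say what the data permit. We address all three, for a fixed number of bounded factors and a specified candidate break date.

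In high dimensions $\wh D$ responds to the wrong feature of the data. In a Gaussian one-spike model with $s=o(N)$, it measures to leading order the variance of the entering and departing returns along the current sample eigenvector. A rotation takes variance away from that direction, so it slows the observed movement. A stronger factor with an unchanged direction speeds the movement up (Proposition~\ref{prop:wrong}).

We test instead whether the old eigenspace is still invariant under the new covariance. The old sample eigenvectors are inconsistent, and the fresh sample is far too short to estimate new ones. Nevertheless, the compression of any fixed matrix to the old population eigenspace can be estimated at the root-$N$ rate, provided the relative eigengap $\ell$ exceeds $\sqrt c$, where $c=\lim N/M$ (Lemma~\ref{lem:debias}). For $1\ll s\ll N$ this gives a statistic with a standard normal null limit, whatever the two bulk covariances in our class and whatever the daily volatilities (Theorem~\ref{thm:null}).

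The main result is that no test has better worst-case power (Theorem~\ref{thm:frontier}). For $\ell^2>c$, $\sqrt N\ll s\ll N$ and angles bounded away from $\pi/2$, we determine the limiting minimax power over all tests, including its constant. Worst-case power one half is reached at
\begin{equation}
D^2\sim z_{1-\alpha}\,\frac{1+\ell}{\ell^2-c}\,\frac{\sqrt{8KN}}{s}.
\label{eq:rule}
\end{equation}
The classical Fisher information for a rotation angle is $\ell^2/(1+\ell)$. The entire cost of having estimated the old eigenspace is thus the replacement of $\ell^2$ by $\ell^2-c$. Heavy tails, volatility clustering and an unknown changing bulk cost nothing further, because the lower bound already holds for Gaussian returns with a known flat bulk. In particular, a fixed acute rotation is detected as soon as $s\gg\sqrt N$.

Section~\ref{sec:setting} gives the model and the procedure, and Section~\ref{sec:movement} analyzes $\wh D$. Section~\ref{sec:inference} calibrates the new test, Section~\ref{sec:frontier} establishes the frontier, and Section~\ref{sec:discussion} lists what remains open. The longer proofs are in Appendix~\ref{app:proofs}.

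\section{Setting and notation}
\label{sec:setting}

We observe a \emph{reference window} $r_1,\dots,r_M$ and \emph{fresh returns} $r_{M+1},\dots,r_{M+s}$ in $\R^N$, with $1\le s\le M$ and
\begin{equation}
r_t=\varsigma_t\Sigma_1^{1/2}z_t\quad(t\le M),\qquad
r_t=\varsigma_t\Sigma_2^{1/2}z_t\quad(t>M).
\label{eq:model}
\end{equation}
The $z_t$ are independent $N(0,I_N)$. The scales $\varsigma_t>0$ are arbitrary random variables, which may depend on each other and on the $z_t$. The model therefore contains independent centered elliptical returns with no atom at zero, without any moment condition, as well as every scalar volatility process. The \emph{Gaussian case} is $\varsigma_t\equiv1$.

Fix $K\ge1$, $\ell>0$, $\bar\theta\in(0,\pi/2)$, $\alpha\in(0,1/2)$ and a constant
$L>\max\{(1+\ell)^2,\ 1+\ell/\cos^2\bar\theta\}$. With eigenvalues in decreasing order, both matrices belong to
\begin{equation}
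\cC=\bigl\{\Sigma\succ0:\ \lambda_K(\Sigma)\ge(1+\ell)\lambda_{K+1}(\Sigma),\quad
\lambda_1(\Sigma)\le L\tr\Sigma/N\bigr\}.
\label{eq:class}
\end{equation}
Ties among the top $K$ eigenvalues are allowed. The part of $\Sigma$ below the cut, the \emph{bulk}, has no further structure. Let $P_1,P_2$ be the top-$K$ projectors of $\Sigma_1,\Sigma_2$, and let $\theta_1\ge\dots\ge\theta_K$ be the principal angles between their ranges. The latent movement is $D=\|P_2-P_1\|_F$, so that $D^2=2\sum_k\sin^2\theta_k$. The hypotheses are
\[
\cH_0:\ D=0,\qquad\qquad \cH_1(d):\ D\ge d\ \text{ and }\ \theta_1\le\bar\theta,
\]
each ranging over all such pairs in $\cC$ and all scales. The minimax power is
\[
\pi_N(d)=\sup\Bigl\{\inf_{\cH_1(d)}\E\varphi:\ \sup_{\cH_0}\E\varphi\le\alpha\Bigr\},
\]
where $\varphi$ runs over all randomized tests based on the $M+s$ returns. We call a pair $(\Sigma_1,\Sigma_2)$ a \emph{pure rotation} if the two matrices have the same eigenvalues.

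Throughout, $N\to\infty$ and $N/M\to c\in(0,\infty)$. Statements about $\cC$ are proved along arbitrary sequences of parameters and hence hold uniformly. We write $\|\cdot\|$ for the Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. For $\ell^2>c$, put
\begin{equation}
a=\frac{\ell^2-c}{\ell(\ell+c)},\qquad
\cI=\frac{\ell^2}{\ell+1/a}=\frac{\ell^2-c}{1+\ell}.
\label{eq:constants}
\end{equation}
Here $a$ is the limiting squared overlap between the sample and population eigenvectors of a spike $1+\ell$ over a unit bulk \citep{Paul2007}.

\subsection{Testing procedure}
\label{sec:procedure}

The inputs are the returns and $K$.
\begin{enumerate}
\item Replace each return by $\tilde r_t=r_t/\|r_t\|$.
\item Let $(\wh\lambda_j,\wh u_j)$ be the eigenpairs of $S_1=M^{-1}\sum_{t\le M}\tilde r_t\tilde r_t^\top$, with $\wh\lambda_j=0$ for $j>N$. For $i\le K$ set
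\[
\wh\Gamma_i=\Bigl(\sum_{j=K+1}^M\frac1{\wh\lambda_i-\wh\lambda_j}\Bigr)^{-1}
\sum_{j=K+1}^N\frac{\wh\lambda_j\,\wh u_j\wh u_j^\top}{(\wh\lambda_i-\wh\lambda_j)^2},
\qquad w_i=(1+\tr\wh\Gamma_i)^{1/2}\,\wh u_i .
\]
With $W=(w_1,\dots,w_K)$, define for symmetric $H\in\R^{N\times N}$ the $K\times K$ matrix
\[
\cQ(H)=W^\top HW-\diag\bigl(\tr(H\wh\Gamma_1),\dots,\tr(H\wh\Gamma_K)\bigr).
\]
\item From the fresh returns form
\[
S_2=\frac1s\sum_{t>M}\tilde r_t\tilde r_t^\top,\qquad
U=\frac1{s(s-1)}\sum_{t,t'>M,\ t\ne t'}\tilde r_t\tilde r_t^\top\tilde r_{t'}\tilde r_{t'}^\top .
\]
\item Flag a rotation if $Z>z_{1-\alpha}$, where
\begin{equation}
Z=\frac{s\,\tr\bigl[(W^\top S_2W)^{-1}\{\cQ(U)-\cQ(S_2)^2\}\bigr]}{\sqrt{2K\tr U}}.
\label{eq:Z}
\end{equation}
\end{enumerate}
Step 1 removes the scales $\varsigma_t$ exactly; this normalization is a standard device \citep[e.g.][]{ZhengLi2011}. Multiplying all the $\tilde r_t$ of either sample by a constant changes none of $W$, $\wh\Gamma_i$ and $Z$.

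\section{Projector movement at short strides}
\label{sec:movement}

Let $\wh D$ be the Frobenius distance between the top-$K$ projectors of the uncentered sample covariances of $r_1,\dots,r_M$ and of $r_{s+1},\dots,r_{M+s}$. For an unchanged covariance, \citet{Koman2026} gives its first-order law at fixed $N$, and \citet{Riabov2025} compute mean bulk eigenvector overlaps for intersecting windows in the proportional regime. Our concern is how $\wh D$ responds to a change.

\begin{proposition}[A rotation slows the observed movement]
\label{prop:wrong}
Consider the Gaussian case with $K=1$, $\Sigma_1=I+\ell uu^\top$ and $\Sigma_2=I+\ell_2vv^\top$, where $u,v$ are unit vectors at a fixed angle $\theta\in[0,\pi/2]$, $\ell_2>0$ is fixed, and $\ell^2>c$. If $s=o(N)$, then
\begin{equation}
M\wh D^2=(1+o_p(1))\,\frac{2c}{\ell^2-c}
\Bigl\{(1+a\ell)\,\chi_s^2+(1+a\ell_2\cos^2\theta)\,\tilde\chi_s^2\Bigr\},
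\label{eq:wrong}
\end{equation}
with independent chi-square variables on $s$ degrees of freedom.
Suppose also that $s\to\infty$, and flag when $\wh D$ exceeds its exact $(1-\alpha)$ quantile under $\Sigma_2=\Sigma_1$. The flag probability tends to $0$ if $\ell_2=\ell$ and $\theta>0$. It tends to $1$ if $\ell_2>\ell$ and $\theta=0$.
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:wrong} (perturbation of the shared block).

\medskip
A small rotation adds a coherent term of order $s^2\theta^2/M^2$ to $\wh D^2$. It also lowers the noise in each of about $N$ coordinates, by a total of order $sN\theta^2/M^2$. At fixed $N$ the first effect dominates, which is the case treated by \citet{Koman2026}. For $s\ll N$ the second dominates, and an exact null quantile does not help.

\section{Calibrated inference for latent movement}
\label{sec:inference}

Two-sample eigenspace tests go back to \citet{Schott1988} in fixed dimension, and \citet{SilinFan2020} give resampling tests for regimes in which the sample projectors are consistent. For bounded spikes in the proportional regime, \citet{Bao2022}, \citet{YinZhou2024} and \citet{WangYangHan2026} develop inference on an eigenspace from one sample. The closest two-sample results are those of \citet{Fan2024}, who allow different spectra in the two periods, with spikes and both sample sizes of order $N$, and of \citet{XuWenFeng2026} for elliptical factor models. Here the spikes are bounded, and one sample is much shorter than the dimension.

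\subsection{Debiased compression to the old eigenspace}

\begin{lemma}[Debiasing]
\label{lem:debias}
Let $\ell^2>c$ and $\Sigma_1\in\cC$. There is an orthonormal basis $V\in\R^{N\times K}$ of the range of $P_1$, depending only on $\Sigma_1$ and $\tilde r_1,\dots,\tilde r_M$, such that
\begin{equation}
\cQ(H)=V^\top HV+O_p(N^{-1/2})
\label{eq:debias}
\end{equation}
for every deterministic sequence of symmetric matrices $H$ with bounded norm. With probability tending to one, $\|W\|\le C$ and $\|\wh\Gamma_i\|\le C/N$ for a constant $C$. Moreover,
\begin{equation}
1+\tr\wh\Gamma_i\le1/a+o_p(1),
\label{eq:trace}
\end{equation}
with equality when $\Sigma_1=I+\ell P_1$.
\end{lemma}

\noindent\textit{Proof.} Appendix~\ref{app:debias} (conditioning on the bulk coordinates).

\medskip
Correcting a sample eigenprojector by a weighted sum of the other sample eigenprojectors is an idea of \citet{Mestre2008}, and $\tr\cQ(H)$ is a variant of that estimator. We need the whole $K\times K$ compression, in one basis for all $H$ and with a rate, because it is about to be squared.

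\subsection{Null law and power}

Put $A=V^\top\Sigma_2V$ and $G=(I-P_1)\Sigma_2V$. Then
\begin{equation}
G^\top G=V^\top\Sigma_2^2V-A^2,
\label{eq:GG}
\end{equation}
and $G=0$ on all of $\cH_0$. The matrix in braces in \eqref{eq:Z} estimates \eqref{eq:GG}, up to scale. If $P_1$ were known, testing $G=0$ would be a global test in a high-dimensional regression. For that problem, U-statistics of this kind are due to \citet{ZhongChen2011}, and the scale $\sqrt N/s$ is familiar \citep{Ingster2010}.

\begin{theorem}[Calibration and power]
\label{thm:null}
Let $\ell^2>c$, $\Sigma_1,\Sigma_2\in\cC$, $\theta_1\le\bar\theta$ and $s\to\infty$. With $\Omega=W^\top\Sigma_2W$,
\begin{equation}
Z=(1+o_p(1))\,\mu+\zeta+O_p\bigl(\sqrt{s/N}\bigr),\qquad
\mu=\frac{s\,\tr(\Omega^{-1}G^\top G)}{\sqrt{2K\tr\Sigma_2^2}},
\label{eq:expansion}
\end{equation}
where $\zeta\to_dN(0,1)$. Furthermore:
\begin{enumerate}[(i)]
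\item \textbf{(Size.)} Uniformly over $\cH_0$, $Z=O_p(1)$, and $Z\to_dN(0,1)$ if $s=o(N)$.
\item \textbf{(Acute rotations.)} For a constant $c_0>0$, $\mu\ge c_0\,sD^2/\sqrt N$ with probability tending to one.
\item \textbf{(Small rotations.)} If $D\to0$, then $\mu\ge(\cI-o_p(1))\,sD^2/\sqrt{8KN}$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Appendix~\ref{app:null}.

\medskip
For the pure rotation of Proposition~\ref{prop:wrong} with $\theta<\pi/2$, Lemma~\ref{lem:debias} gives $\Omega\to_p\ell\cos^2\theta+1/a$, so that
\[
\mu=(1+o_p(1))\,\frac{s}{\sqrt{2N}}\cdot\frac{a\ell^2\sin^2\theta\cos^2\theta}{1+a\ell\cos^2\theta}.
\]
Hence for $\sqrt N\ll s\ll N$ and $0<\theta<\pi/2$, the power of $Z$ tends to one on the same data on which the power of $\wh D$ tends to zero.

\section{The detectability frontier}
\label{sec:frontier}

\subsection{A least favorable model}

Fix $\ell'>0$ and put $n=M+s$. Let $B,\Xi\in\R^{N\times K}$ have $N(0,\ell'/N)$ entries, and let $F\in\R^{n\times K}$ and $E\in\R^{N\times n}$ have $N(0,1)$ entries, all independent. Let $\Pi$ project $\R^n$ on its last $s$ coordinates. For $\tau\ge0$, denote by $\Q_\tau$ the law of the return matrix
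\begin{equation}
\bX=BF^\top+\tau\,\Xi F^\top\Pi+E.
\label{eq:prior}
\end{equation}
Given $(B,\Xi)$, this is the Gaussian case of \eqref{eq:model} with $\Sigma_1=I+BB^\top$ and $\Sigma_2=I+B_\tau B_\tau^\top$, where $B_\tau=B+\tau\Xi$.

\begin{proposition}[Likelihood ratio]
\label{prop:LR}
Let $\ell'^2>c$, $s\to\infty$, $s=o(N)$ and $s\tau^2\sqrt{K/(2N)}\to h'\in(0,\infty)$. Under $\Q_0$,
\[
\log\frac{d\Q_\tau}{d\Q_0}\ \to_d\ N\bigl(-\sigma^2/2,\ \sigma^2\bigr),\qquad
\sigma=h'\,\frac{\ell'^2-c}{1+\ell'}.
\]
\end{proposition}

\noindent\textit{Proof.} Appendix~\ref{app:LR}.

\medskip
Likelihood ratios of subcritical spiked models against pure noise are well understood \citep{Onatski2013,ElAlaouiJordan2018}. Here both laws are mixtures with supercritical spikes, and revealing $B$ or $F$ to the statistician loses the constant. Like \citet{ElAlaouiJordan2018}, we work with independent draws from the posterior. The additional step uses the invariance of $\Q_0$ under rotations of the \emph{time} axis. The fresh block can then be treated as a uniformly random subspace of $\R^n$, independent of the data and of the posterior draws.

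\subsection{Minimax power}

\begin{theorem}[Detectability frontier]
\label{thm:frontier}
In the setting of \S\ref{sec:setting}, let $d=d_N>0$ satisfy $\limsup d_N<\sqrt{2K}\sin\bar\theta$, and put $h_N=sd^2/\sqrt{8KN}$.
\begin{enumerate}[(i)]
\item \textbf{(Rate, for all $s\le M$.)} If $h_N\to0$, and in particular if $s=o(\sqrt N)$, then $\pi_N(d)\to\alpha$. If $h_N\to\infty$ and $\ell^2>c$, then $\pi_N(d)\to1$.
\item \textbf{(Exact power.)} If $\ell^2>c$, $\sqrt N\ll s\ll N$ and $h_N\to h\in(0,\infty)$, then
\begin{equation}
\pi_N(d)\ \to\ \Phi\Bigl(\frac{\ell^2-c}{1+\ell}\,h-z_{1-\alpha}\Bigr).
\label{eq:frontier}
\end{equation}
The test of \S\ref{sec:procedure} has asymptotic size $\alpha$ and attains this worst-case power.
\item \textbf{(No cost of robustness.)} The limit in (ii) is unchanged if the returns are known to be Gaussian, both matrices are known to be $I$ plus a positive semidefinite matrix of rank $K$, and one of the following two restrictions is made: $\cH_0$ is reduced to $\Sigma_1=\Sigma_2$, or $\cH_1(d)$ is reduced to pure rotations.
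\item \textbf{(Subcritical gap.)} If $\ell^2<c$ and $s=o(N)$, then $\pi_N(d)\to\alpha$.
\item \textbf{(Right angles.)} If $s=o(N)$, then for every $\ell$ the minimax power of level-$\alpha$ tests of $\cH_0$ against the pairs in $\cC$ with $P_1P_2=0$ tends to $\alpha$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} Appendix~\ref{app:frontier}.

\medskip
Setting \eqref{eq:frontier} equal to one half gives \eqref{eq:rule}. Part (v) explains why the angles in $\cH_1(d)$ must be restricted. \citet{Koman2026} observed that a quarter turn leaves the population projector of a straddling window unchanged. Part (v) concerns all tests: a new dominant factor can appear orthogonally to the old ones and remain unseen for any $o(N)$ observations. The order $N$ is sharp, as the next statement shows.

\begin{corollary}[Long strides]
\label{cor:long}
Let $\Sigma_1,\Sigma_2\in\cC$ and $N/s\to c'<\ell^2$. Let $\wh Q_1=WW^\top-\sum_i\wh\Gamma_i$, and build $\wh Q_2$ in the same way from the fresh returns. Then, with no restriction on the angles,
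\[
2K-2\tr(\wh Q_1\wh Q_2)=D^2+O_p(N^{-1/2}).
\]
\end{corollary}

\begin{proof}
Since $c\le c'<\ell^2$, Lemma~\ref{lem:debias} applies to both samples. The matrix $\wh Q_2$ is independent of $\wh Q_1$ and has bounded norm with probability tending to one. Conditioning on it and taking the trace in \eqref{eq:debias} gives $\tr(\wh Q_1\wh Q_2)=\tr(P_1\wh Q_2)+O_p(N^{-1/2})$. A second application gives $\tr(P_1\wh Q_2)=\tr(P_1P_2)+O_p(N^{-1/2})$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For bounded factors, the detection of eigenspace movement has three thresholds. While $s=o(N)$, the reference window must be supercritical, $\ell^2>c$. The fresh sample must reach order $\sqrt N$ before acute rotations become visible in the worst case, and order $N$ before right-angle rotations do. Between these two orders the best worst-case power is \eqref{eq:frontier}, and one eigendecomposition of the reference window suffices to attain it.

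\paragraph{Limitations and open problems.}
At $s\asymp\sqrt N$ and $s\asymp N$ we determine the order of the frontier but not its constant, and the critical case $\ell^2=c$ is not settled. The normal calibration requires $s\to\infty$ and $s/N\to0$. We report no simulations, and the term $O_p(\sqrt{s/N})$ in \eqref{eq:expansion} may matter for panels of moderate size. The class $\cC$ excludes pervasive factors with eigenvalues of order $N$. The mean is taken to be zero, and $K$ and the candidate break date are given. Scanning over dates raises a multiplicity problem that we do not treat.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Two standard facts}

\emph{Norms.} Scale $\Sigma\in\cC$ so that $\lambda_{K+1}=1$. Then $\tr\Sigma\ge N/L$, and $\lambda_1\le2L$ for large $N$. A fixed fraction of the eigenvalues is therefore bounded below. For $x\sim N(0,\Sigma)$ it follows that $N/\|x\|^2$ has bounded moments of every fixed order. Gaussian concentration then gives, for each fixed $p$,
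\begin{equation}
\bigl\|\tr\Sigma/\|x\|^2-1\bigr\|_{L^p}=O(N^{-1/2}).
\label{eq:norms}
\end{equation}
The same holds for the bulk part of $\Sigma$.

\emph{The bulk.} Let $E$ have $M$ independent $N(0,\Sigma_\perp/M)$ columns, with $\|\Sigma_\perp\|\le1$. Define
\[
\begin{gathered}
R(z)=(z-E^\top E)^{-1},\qquad m(z)=\frac1M\tr R(z),\\
\psi(x)=x\Bigl(1+\frac1M\tr\bigl[\Sigma_\perp(x-\Sigma_\perp)^{-1}\bigr]\Bigr).
\end{gathered}
\]
For $x>1$, direct computation gives
\begin{equation}
\psi'(x)\ge1-\frac{N/M}{(x-1)^2},\qquad \frac{\psi(x)}x\le1+\frac{N/M}{x-1}.
\label{eq:psi}
\end{equation}
Locally uniformly in $x>1+\sqrt c$,
\begin{equation}
\|E\|^2\le\psi(x)+o_p(1),\qquad m(\psi(x))=1/x+o_p(1),
\label{eq:MP}
\end{equation}
and by analyticity the second relation may be differentiated in $x$. This follows from the Marchenko--Pastur equation, the description of its support by \citet{SilversteinChoi1995}, and the absence of eigenvalues outside that support \citep{BaiSilverstein1998}. These results are applied along subsequences on which the spectral distribution of $\Sigma_\perp$ converges.

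\subsection{Projector movement (Proposition~\ref{prop:wrong})}
\label{app:wrong}

Write the two window covariances as $S_0+Y_bY_b^\top$, $b=1,2$. Here $S_0=M^{-1}\sum_{t=s+1}^Mr_tr_t^\top$, and the columns of $\sqrt M\,Y_1$ and $\sqrt M\,Y_2$ are the $s$ departing and the $s$ entering returns. The matrices $S_0,Y_1,Y_2$ are independent.

Let $\wh u$ be the top eigenvector of $S_0$. Its eigenvalue tends to $z_0=(1+\ell)(1+c/\ell)$, the next eigenvalue tends to $(1+\sqrt c)^2<z_0$, and $(\wh u^\top u)^2\to_pa$ \citep{BaikSilverstein2006,Paul2007}. The component of $\wh u$ in $u^\perp$ has a uniform direction, so $(\wh u^\top v)^2\to_pa\cos^2\theta$. With $\eta_b=Y_b^\top\wh u$, conditioning on $S_0$ gives
\begin{equation}
M\|\eta_1\|^2=(1+a\ell+o_p(1))\chi^2_s,\qquad
M\|\eta_2\|^2=(1+a\ell_2\cos^2\theta+o_p(1))\tilde\chi^2_s .
\label{eq:eta}
\end{equation}

Let $R_0(z)$ be the resolvent $(z-S_0)^{-1}$ on $\wh u^\perp$, extended by zero. At $z=(1+x)(1+c/x)$ with $x>\sqrt c$, \eqref{eq:MP} and interlacing give
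\[
M^{-1}\tr R_0(z)\to_p\frac1{1+x}-\frac{1-c}z=\frac c{x+c}.
\]
Evaluating and differentiating at $x=\ell$, we get $M^{-1}\tr R_0(z_0)^k\to_p\kappa_k$ for $k=1,2$, where
\[
\kappa_1=\frac c{\ell+c}<1,\qquad \kappa_2=\frac{c\,\ell^2}{(\ell+c)^2(\ell^2-c)}.
\]
Put $Y=(Y_1,Y_2)$. For symmetric $H$ of bounded norm and independent of $Y$, the Hanson--Wright inequality and a net of the sphere in $\R^{2s}$ give
\begin{equation}
\bigl\|Y^\top HY-M^{-1}(\tr H)I_{2s}\bigr\|=O_p\bigl(\sqrt{s/N}\bigr)=o_p(1).
\label{eq:HW}
\end{equation}
Hence $\|Y_b^\top R_0(z_0-\varepsilon)Y_b\|<1$ with probability tending to one, for a small fixed $\varepsilon>0$. On this event the compression of $S_0+Y_bY_b^\top$ to $\wh u^\perp$ has all its eigenvalues below $z_0-\varepsilon$. The remaining diagonal entry tends to $z_0$, and the off-diagonal block has norm at most $\|Y_b\|\|\eta_b\|=o_p(1)$. So the top eigenvalue $z_b$ of $S_0+Y_bY_b^\top$ tends to $z_0$.

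Write the corresponding eigenvector as $\wh u+y_b$ with $y_b\perp\wh u$. The eigenvector equation gives
\[
y_b=R_0(z_b)Y_b\bigl(I-Y_b^\top R_0(z_b)Y_b\bigr)^{-1}\eta_b
=\frac{R_0(z_0)Y_b\eta_b}{1-\kappa_1}+o_p(\|\eta_b\|).
\]
By \eqref{eq:HW} with $H=R_0(z_0)^2$,
\[
\wh D^2=(2+o_p(1))\|y_1-y_2\|^2
=(2+o_p(1))\frac{\kappa_2}{(1-\kappa_1)^2}\bigl(\|\eta_1\|^2+\|\eta_2\|^2\bigr).
\]
Since $\kappa_2/(1-\kappa_1)^2=c/(\ell^2-c)$, \eqref{eq:eta} yields \eqref{eq:wrong}. If $s\to\infty$, then $M\wh D^2/s$ converges in probability to a strictly increasing function of $\ell_2\cos^2\theta$. Its null quantile converges to the value of that function at $\ell$, which proves the last two claims.\qed

\subsection{Debiasing (Lemma~\ref{lem:debias})}
\label{app:debias}

\emph{Reduction to independent blocks.}
Scale $\Sigma_1$ so that $\lambda_{K+1}=1$. Write $\Sigma_1=V_0\Lambda V_0^\top+\Sigma_\perp$ with $\Lambda=\diag(\lambda_1,\dots,\lambda_K)$, and let $x_t=\Sigma_1^{1/2}z_t$. Then
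\[
M^{-1/2}(x_1,\dots,x_M)=V_0\Lambda^{1/2}F_0^\top+E_*,
\]
where $F_0\in\R^{M\times K}$ has independent $N(0,1/M)$ entries, $E_*$ is independent of $F_0$, and $V_0^\top E_*=0$. Put
\[
\rho_t=\frac{(\tr\Sigma_\perp)^{1/2}}{\|x_t\|},\qquad
\rho_t^0=\frac{(\tr\Sigma_\perp)^{1/2}}{\|(I-P_1)x_t\|},
\]
and let $F=\diag(\rho)F_0$, $E=E_*\diag(\rho)$ and $E_0=E_*\diag(\rho^0)$. Up to an irrelevant constant factor, $S_1=XX^\top$ with $X=V_0\Lambda^{1/2}F^\top+E$.

By \eqref{eq:norms}, $\E(\rho^0_t-1)^2=O(1/N)$ and $\max_t|\rho_t^0-1|=o_p(1)$. Since $\max_t\|P_1x_t\|^2=O_p(\log N)$, also $\max_t|\rho_t-\rho_t^0|=O_p(\log N/N)$. Consequently
\begin{equation}
\|F-F_0\|+\|E-E_0\|=O_p(N^{-1/2}),\qquad \|E-E_*\|=o_p(1),
\label{eq:replace}
\end{equation}
and $E_0$ is independent of $F_0$. Define $R$ and $m$ from $E$. By \eqref{eq:replace} they still satisfy \eqref{eq:MP}.

Choose $x_*\in(1+\sqrt c,1+\ell)$ and let $\mathcal J=[\psi(x_*),\psi(2L+1)]$. By \eqref{eq:psi} and \eqref{eq:MP}, with probability tending to one $\mathcal J$ lies a fixed distance above $\|E\|^2$ and $\|E_0\|^2$. Uniformly in $z,z'\in\mathcal J$,
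\begin{equation}
\begin{aligned}
F^\top R(z)F&=m(z)I_K+O_p(N^{-1/2}),\\
V_0^\top HER(z)F&=O_p(N^{-1/2}),\\
F^\top R(z)E^\top HER(z')F&=M^{-1}\tr\bigl[R(z)E^\top HER(z')\bigr]I_K+O_p(N^{-1/2}).
\end{aligned}
\label{eq:forms}
\end{equation}
To see this, replace $(F,E)$ by $(F_0,E_0)$ using \eqref{eq:replace}, and condition on $E_0$. Each entry of each error is then a centered Gaussian linear or quadratic form with variance $O(1/M)$. The same is true of its derivatives $\partial_z$, $\partial_{z'}$ and $\partial_z\partial_{z'}$. The supremum of a function on $\mathcal J^2$ is at most a constant times the sum of the $L^1$ norms of the function and these three derivatives, which gives the uniformity.

\emph{Eigenvalues.}
We have $X^\top X=F\Lambda F^\top+E^\top E$, so $\wh\lambda_{K+1}\le\|E\|^2$. For $z\in\mathcal J$, the number of eigenvalues of $X^\top X$ above $z$ equals the number of eigenvalues of $\Lambda^{1/2}F^\top R(z)F\Lambda^{1/2}$ above $1$. By \eqref{eq:MP} and \eqref{eq:forms}, $\wh\lambda_i=\psi(\lambda_i)+o_p(1)$ for $i\le K$. In particular $\wh\lambda_i\in\mathcal J$ with probability tending to one.

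\emph{Eigenvectors.}
For $i\le K$ put $y_i=V_0^\top\wh u_i$, $R_i=R(\wh\lambda_i)$ and $m_i=m(\wh\lambda_i)\ge1/\wh\lambda_i$. Let $g_i$ be the right singular vector with $Xg_i=\wh\lambda_i^{1/2}\wh u_i$. Then $\Lambda^{1/2}F^\top g_i=\wh\lambda_i^{1/2}y_i$, and the equation $X^\top Xg_i=\wh\lambda_ig_i$ reads $g_i=\wh\lambda_i^{1/2}R_iF\Lambda^{1/2}y_i$. Therefore
\[
\begin{gathered}
\wh u_i=V_0y_i+ER_iF\Lambda^{1/2}y_i,\\
y_i=\Lambda^{1/2}F^\top R_iF\Lambda^{1/2}y_i=m_i\Lambda y_i+O_p(N^{-1/2}).
\end{gathered}
\]
Expanding with \eqref{eq:forms}, and using the second relation to replace $y_i^\top\Lambda y_j$, we obtain
\begin{equation}
\wh u_i^\top H\wh u_j=y_i^\top V_0^\top HV_0y_j
+y_i^\top y_j\,\frac{\tr(R_iE^\top HER_j)}{Mm_j}+O_p(N^{-1/2}).
\label{eq:uHu}
\end{equation}
Let $\Gamma_i=ER_i^2E^\top/(Mm_i)$, whose norm is at most $C/N$ with probability tending to one. Take $H=I$ in \eqref{eq:uHu}. The trace is then nonnegative, so
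\[
y_i^\top y_j=\frac{\delta_{ij}}{1+\tr\Gamma_i}+O_p(N^{-1/2}).
\]
The $K\times K$ matrix with columns $(1+\tr\Gamma_i)^{1/2}y_i$ is thus within $O_p(N^{-1/2})$ of its orthogonal polar factor $O$. With $V=V_0O$, \eqref{eq:uHu} is exactly \eqref{eq:debias} with $\Gamma_i$ in place of $\wh\Gamma_i$. No separation among $\lambda_1,\dots,\lambda_K$ has been used.

\emph{Replacing $\Gamma_i$ by $\wh\Gamma_i$.}
Let $S_\circ=\sum_{j>K}\wh\lambda_j\wh u_j\wh u_j^\top$ and $f(x)=x/(\wh\lambda_i-x)^2$. Then $Mm_i\Gamma_i=f(EE^\top)$, while the matrix sum in $\wh\Gamma_i$ is $f(S_\circ)$. The difference $S_\circ-EE^\top$ has rank at most $3K$, and both spectra stay a fixed distance below $\wh\lambda_i$. By the resolvent identity, $f(S_\circ)-f(EE^\top)$ has bounded rank and bounded norm. By interlacing, the scalar sum in $\wh\Gamma_i$ is $Mm_i+O_p(1)$. Hence $\wh\Gamma_i-\Gamma_i$ has nuclear norm $O_p(1/N)$, which proves \eqref{eq:debias}. The norm bounds on $\wh\Gamma_i$ and $W$ follow from the same spectral separation.

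Finally, $\tr(E^\top ER(z)^2)=z\tr R(z)^2-\tr R(z)$, so \eqref{eq:MP} gives
\[
1+\tr\Gamma_i=-\frac{\wh\lambda_i\,m'(\wh\lambda_i)}{m(\wh\lambda_i)}
=\frac{\psi(\lambda_i)}{\lambda_i\psi'(\lambda_i)}+o_p(1).
\]
By \eqref{eq:psi} and $\lambda_i\ge1+\ell$, the last ratio is at most $(1+c/\ell)/(1-c/\ell^2)+o(1)=1/a+o(1)$. Equality holds for $\Sigma_1=I+\ell P_1$.\qed

\subsection{Calibration and power (Theorem~\ref{thm:null})}
\label{app:null}

Scale $\Sigma_2$ so that $\lambda_{K+1}(\Sigma_2)=1$, which does not change $\mu$. Then $N/L^2\le\tr\Sigma_2^2\le N+O(1)$ and $\Sigma_2\preceq I+2LP_2$. Thus $0\le\tr(\Sigma_2\wh\Gamma_i)\le\tr\wh\Gamma_i+O_p(1/N)$, and Lemma~\ref{lem:debias} gives
\begin{equation}
A-o_p(1)I\ \preceq\ \Omega\ \preceq\ A+(1/a-1+o_p(1))I .
\label{eq:Omega}
\end{equation}
Also $A\succeq(1+\ell)V^\top P_2V\succeq(1+\ell)\cos^2\theta_1\,I$. So $\Omega$ and $\Omega^{-1}$ are bounded by a constant with probability tending to one. In the next two steps we condition on $\tilde r_1,\dots,\tilde r_M$ and assume these bounds and those of Lemma~\ref{lem:debias}. We use repeatedly that a U-statistic whose kernel is bounded in $L^2$ lies within $O_p(s^{-1/2})$ of its mean. Note that $N^{-1/2}=O(s^{-1/2})$.

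\emph{Removing the normalization.}
Let $y_t=\Sigma_2^{1/2}z_{M+t}$ for $t\le s$. We may take $\tilde r_{M+t}=\rho_ty_t$ with $\rho_t^2=\tr\Sigma_2/\|y_t\|^2$. By \eqref{eq:norms}, $\widetilde\Sigma=\E\rho_t^2y_ty_t^\top$ satisfies $\|\widetilde\Sigma-\Sigma_2\|=O(N^{-1/2})$. Every entry of $\cQ(H)$ has the form $\tr(QH)$ with $Q$ of bounded nuclear norm. It follows that
\begin{equation}
\begin{gathered}
\cQ(S_2)=\cQ(\Sigma_2)+O_p(s^{-1/2}),\qquad W^\top S_2W=\Omega+o_p(1),\\
\tr U=(1+o_p(1))\tr\Sigma_2^2 ,
\end{gathered}
\label{eq:easy}
\end{equation}
the last because the kernel of $N^{-1}\tr U$ is bounded in $L^2$.

Let $U_0$ be $U$ computed from the $y_t$. The kernel of $\tr\{Q(U-U_0)\}$ is
\[
(\rho_t^2\rho_{t'}^2-1)\,(y_t^\top y_{t'})\,(y_{t'}^\top Qy_t).
\]
In every $L^p$ the three factors are $O(N^{-1/2})$, $O(N^{1/2})$ and $O(\|Q\|_F)$. The mean is $\tr\{Q(\widetilde\Sigma^2-\Sigma_2^2)\}=O(N^{-1/2})$. Hence $\cQ(U)=\cQ(U_0)+O_p(s^{-1/2})$.

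\emph{The leading fluctuation.}
Since $\|\wh\Gamma_i\|_F=O(N^{-1/2})$, the kernel of $\tr(U_0\wh\Gamma_i)$ is bounded in $L^2$. For $W^\top U_0W$, put $\xi_t=\Omega^{-1/2}W^\top y_t\sim N(0,I_K)$ and $J=\Sigma_2W\Omega^{-1/2}$. Then $y_t=J\xi_t+e_t$, where $e_t\sim N(0,\Sigma_e)$ is independent of $\xi_t$ and $\Sigma_e=\Sigma_2-JJ^\top$. The difference $y_t^\top y_{t'}-e_t^\top e_{t'}$ has bounded moments. As $\E U_0=\Sigma_2^2$, we obtain
\[
\cQ(U_0)=\cQ(\Sigma_2^2)+\Omega^{1/2}\cN\Omega^{1/2}+O_p(s^{-1/2}),\qquad
\cN=\frac1{s(s-1)}\sum_{t\ne t'}(e_t^\top e_{t'})\,\xi_t\xi_{t'}^\top .
\]
The terms of $\cN$ are centered, and terms from different unordered pairs are uncorrelated. So $\cN=O_p(\sqrt N/s)$. Moreover,
\[
s(s-1)\tr\cN=\Bigl\|\sum_te_t\xi_t^\top\Bigr\|_F^2-\sum_t\|\xi_t\|^2\|e_t\|^2 .
\]
Given the $\xi_t$, both terms on the right have mean $\tr\Sigma_e\sum_t\|\xi_t\|^2$. The second deviates from this mean by $O_p(\sqrt{sN})$. The first is distributed as $\sum_{k\le K}\omega_k\|e_k'\|^2$, where the $e'_k$ are independent $N(0,\Sigma_e)$ and the $\omega_k=s(1+o_p(1))$ are the eigenvalues of $\sum_t\xi_t\xi_t^\top$. Since $\|\Sigma_e\|=O(1)$ and $\tr\Sigma_e^2=\tr\Sigma_2^2+O(1)\asymp N$, Lyapunov's theorem gives
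\[
\frac{s\tr\cN}{\sqrt{2K\tr\Sigma_2^2}}\to_dN(0,1).
\]

\emph{The expansion and part (i).}
Apply Lemma~\ref{lem:debias} to $H=\Sigma_2$ and $H=\Sigma_2^2$. Together with \eqref{eq:GG} and the two steps above, this gives
\[
\cQ(U)-\cQ(S_2)^2=G^\top G+\Omega^{1/2}\cN\Omega^{1/2}+O_p(s^{-1/2}).
\]
Insert this and \eqref{eq:easy} into \eqref{eq:Z}. Because $G^\top G\succeq0$, replacing $W^\top S_2W$ by $\Omega$ changes its contribution by a factor $1+o_p(1)$. The contribution of $\cN$ changes by $o_p(1)$, which we absorb in $\zeta$. This proves \eqref{eq:expansion}. Under $\cH_0$ we have $G=0$, which gives (i).

\emph{Part (ii).}
Comparing entries in an eigenbasis of $\Sigma_2$ gives the $\sin2\Theta$ bound of \citet{DavisKahan1970},
\[
2\|G\|_F^2=\|\Sigma_2P_1-P_1\Sigma_2\|_F^2\ge\ell^2\|P_2P_1-P_1P_2\|_F^2
=2\ell^2\sum_k\sin^2\theta_k\cos^2\theta_k .
\]
The right side is at least $\ell^2D^2\cos^2\bar\theta$, and $\Omega$ is bounded.

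\emph{Part (iii).}
Let $(\alpha_k,b_k)$ be orthonormal eigenpairs of $A$. Since $D\to0$, $\alpha_k\ge1+\ell-o(1)$. We have $Gb_k=(\Sigma_2-\alpha_k)Vb_k$, and projecting on the bulk of $\Sigma_2$ gives
$\|Gb_k\|\ge(\alpha_k-1)\|(I-P_2)Vb_k\|$. By \eqref{eq:Omega},
\[
\tr(\Omega^{-1}G^\top G)\ge(1-o_p(1))\sum_k\frac{(\alpha_k-1)^2}{\alpha_k-1+1/a}\,\|(I-P_2)Vb_k\|^2 .
\]
The function $x^2/(x+1/a)$ increases for $x>0$ and equals $\cI$ at $x=\ell$. Also $\sum_k\|(I-P_2)Vb_k\|^2=D^2/2$. Since $\tr\Sigma_2^2\le N+O(1)$, the claim follows.\qed

\subsection{The likelihood ratio (Proposition~\ref{prop:LR})}
\label{app:LR}

We work under the null model $\bX=BF^\top+E$. Put
\[
\beta=\ell'h',\qquad q=\frac{\ell'^2-c}{\ell'(1+\ell')}\in(0,1),\qquad\text{so that }\sigma=\beta q .
\]

\emph{Step 1: the ratio with $(B,F)$ revealed.}
In \eqref{eq:prior}, given $(B,F)$, the rows of $\bX-BF^\top$ are independent centered Gaussian vectors with covariance $I+(\tau^2\ell'/N)\Pi FF^\top\Pi$. Let $(1+\epsilon_k,g_k)$, $k\le K$, be its nontrivial eigenpairs. Since $F^\top\Pi F/s\to_pI$, we have $\sqrt N\epsilon_k\to_p\beta\sqrt{2/K}$. The likelihood ratio $\cL$ of the triple $(\bX,B,F)$ therefore satisfies
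\begin{equation}
\log\cL=\sum_k\Bigl\{\frac{\epsilon_k\|Eg_k\|^2}{2(1+\epsilon_k)}-\frac N2\log(1+\epsilon_k)\Bigr\}
=\beta\zeta-\frac{\beta^2}2+o_p(1),
\label{eq:L}
\end{equation}
where
\[
\zeta=(2KN)^{-1/2}\sum_kg_k^\top(E^\top E-NI)g_k\to_dN(0,1).
\]
In the definition of $\zeta$, any orthonormal basis of the range of $\Pi F$ may replace the $g_k$. The ratio we want is $d\Q_\tau/d\Q_0=\E[\cL\mid\bX]$.

Fix $p\ge1$. Let $(B_j,F_j)$, $j\le p$, be conditionally independent draws from the law of $(B,F)$ given $\bX$. Put $E_j=\bX-B_jF_j^\top$, and define $\zeta_j$ from $(F_j,E_j)$. Each $(\bX,B_j,F_j,E_j)$ has the law of $(\bX,B,F,E)$. Steps 2 and 3 show that
\begin{equation}
(\zeta_1,\dots,\zeta_p)\to_dN\bigl(0,\ (1-q^2)I_p+q^2\mathbf1\mathbf1^\top\bigr).
\label{eq:replicas}
\end{equation}

\emph{Step 2: overlaps of the posterior draws.}
Let $f_1,\dots,f_n$ be eigenvectors of $\mathbf S=\bX^\top\bX/N$, in decreasing order of the eigenvalues $\nu_i$. Put $\wh F=(f_1,\dots,f_K)$ and $\bar F=F(F^\top F)^{-1/2}$. We claim that
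\begin{equation}
\bar F^\top\wh F\wh F^\top\bar F\to_pqI_K,\qquad \bar F^\top f_{K+1}\to_p0 .
\label{eq:BBP}
\end{equation}
Given $F$, the $N$ rows of $\bX$ are a Gaussian sample with covariance $I+(\ell'/N)FF^\top$. This is a spiked model with aspect ratio tending to $\gamma=1/c$ and with $K$ spikes tending to $\lambda=1+\ell'/c>1+\sqrt\gamma$. Let $m$ and $\psi(x)=x(1+\gamma/(x-1))$ be the limiting functions of \eqref{eq:MP} for this model. Then $\nu_1,\dots,\nu_K\to_p\psi(\lambda)$, and $\nu_{K+1}\to_pz_+=(1+\sqrt\gamma)^2<\psi(\lambda)$ \citep{BaikSilverstein2006}.

For nonreal $z$, the Schur complement formula and concentration of Gaussian quadratic forms, as in the first line of \eqref{eq:forms}, give
\[
\bar F^\top(z-\mathbf S)^{-1}\bar F\to_p\frac{I_K}{z(1-\lambda m(z))}.
\]
So the matrix measure $\sum_i\bar F^\top f_if_i^\top\bar F\,\delta_{\nu_i}$ converges weakly in probability to the measure with this transform. The limit has an atom at $\psi(\lambda)$ of mass $\lambda\psi'(\lambda)/\psi(\lambda)=q$. It has no atom at $z_+$, because $\lambda m(z)\to\lambda/(1+\sqrt\gamma)\ne1$ as $z\downarrow z_+$. This proves \eqref{eq:BBP}.

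Next let $\Psi=F(N/\ell'+F^\top F)^{-1/2}$. Then $\|\Psi\|\le1$, and $\Psi$ equals a positive constant times $\bar F$, up to $o_p(1)$. The posterior density of $F$ is proportional to a function of $F^\top F$ multiplied by
\[
\exp\Bigl(\frac N2\sum_i\nu_i\|\Psi^\top f_i\|^2\Bigr).
\]
It is invariant under sign changes of the coordinates in the basis $(f_i)$. Hence $\E[\Psi\Psi^\top\mid\bX]=\sum_id_if_if_i^\top$, with $d_i\ge0$ and $\sum_id_i\le K$. Pair each $F$ with the matrix obtained by exchanging its coordinates $i$ and $i+1$. The member of the pair with the larger value of $\|\Psi^\top f_i\|$ has the larger density, so $d_i\ge d_{i+1}$. For two different draws $j\ne k$, \eqref{eq:BBP} now gives
\[
\E\bigl\|\Psi_j^\top(I-\wh F\wh F^\top)\Psi_k\bigr\|_F^2=\E\sum_{i>K}d_i^2
\le K\,\E d_{K+1}=K\,\E\|\Psi^\top f_{K+1}\|^2\to0 .
\]
By \eqref{eq:BBP} and the polar decomposition, there are orthogonal $K\times K$ matrices $O_j$, depending on $(\bX,F_j)$, with $n^{-1/2}\wh F^\top F_jO_j\to_p\sqrt q\,I$. Together these facts give
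\begin{equation}
n^{-1}(F_jO_j)^\top F_kO_k\to_p\{q+(1-q)\delta_{jk}\}I_K .
\label{eq:overlap}
\end{equation}

\emph{Step 3: randomizing the fresh block.}
For every orthogonal $n\times n$ matrix $O$, the joint law of $(F_j,E_j)_{j\le p}$ is unchanged by $(F_j,E_j)\mapsto(OF_j,E_jO^\top)$. So the law of $(\zeta_j)_{j\le p}$ is unchanged if $\Pi$ is replaced by a uniformly distributed rank-$s$ projector independent of everything else. Make this replacement. Then replace $F_j$ by $F_jO_j$, keeping $E_j$; this does not alter $\zeta_j$.

Take the polar decomposition $n^{-1/2}(F_1,\dots,F_p)=\cF\,(C_1,\dots,C_p)$, where $\cF$ has $pK$ orthonormal columns. By \eqref{eq:overlap}, each $C_j$ converges in probability to a deterministic $C_j^\infty$, and
$C_j^{\infty\top}C_k^\infty=\{q+(1-q)\delta_{jk}\}I_K$. Put $\Delta=\cF^\top\Pi\cF$. Then
\[
\Delta=\frac sn\bigl(I+O_p(s^{-1/2})\bigr),\qquad
\Pi\cF=\cF\Delta+\cW(\Delta-\Delta^2)^{1/2}.
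\]
Given the data and the draws, $\cW$ is a uniform orthonormal frame in $\cF^\perp$, because the law of $\Pi$ is invariant under rotations that fix $\cF$. An orthonormal basis of the range of $\Pi F_j$ is
$\Pi\cF C_j(C_j^\top\Delta C_j)^{-1/2}=\Upsilon_j+\cW(C_j^\infty+o_p(1))$, where $\Upsilon_j$ has its columns in the range of $\cF$ and
\[
\Upsilon_j=\sqrt{s/n}\,\bigl(n^{-1/2}F_j+O_p(s^{-1/2})\bigr)\bigl(I_K+o_p(1)\bigr).
\]

Let $T_j=E_j^\top E_j-NI$, so that $\|T_j\|=O_p(N)$. Before its rotation by $O_j$, $F_j$ is independent of $E_j$, so $n^{-1}F_j^\top T_jF_j=O_p(\sqrt N)$. Since $\cW$ is uniform, $\cW^\top T_j\cF=O_p(\sqrt N)$. Using $s=o(N)$,
\[
\begin{gathered}
\Upsilon_j^\top T_j\Upsilon_j=\frac sn\,O_p\bigl(\sqrt N+Ns^{-1/2}\bigr)=o_p(\sqrt N),\\
\cW^\top T_j\Upsilon_j=O_p(\sqrt s)=o_p(\sqrt N).
\end{gathered}
\]
Moreover $E_j\cW=\bX\cW$, so $\cW^\top T_j\cW$ does not depend on $j$.

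To find the limit of this common matrix, realize $\cW$ from a uniform frame $\cW_0$ in $\R^n$, independent of the data and the draws, by projecting on $\cF^\perp$ and orthonormalizing:
\[
\cW=(\cW_0-\cF\cF^\top\cW_0)\bigl(I+O_p(1/n)\bigr).
\]
Since $\cF^\top\cW_0=O_p(n^{-1/2})$ and $\cF^\top T_1\cW_0=O_p(\sqrt N)$, we get $\cW^\top T_1\cW=\cW_0^\top T_1\cW_0+O_p(1)$. The matrix $E_1\cW_0$ has independent standard Gaussian entries. By the central limit theorem, $N^{-1/2}\cW^\top T_1\cW$ converges in law to a centered symmetric Gaussian matrix $\mathbf G$ with
$\mathrm{Cov}\{\tr(H\mathbf G),\tr(H'\mathbf G)\}=2\tr(HH')$ for symmetric $H,H'$. Thus, jointly in $j$,
\[
\zeta_j\to_d(2K)^{-1/2}\tr\bigl(C_j^\infty C_j^{\infty\top}\mathbf G\bigr).
\]
The limits have covariances $\|C_j^{\infty\top}C_k^\infty\|_F^2/K$, which proves \eqref{eq:replicas}.

\emph{Step 4: conclusion.}
Let $Z_0,Z_1$ be independent standard normal variables, and let $f$ be bounded and continuous. The $p$th moment of $\E[f(\zeta)\mid\bX]$ is $\E\prod_{j\le p}f(\zeta_j)$. By \eqref{eq:replicas} and the method of moments,
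\[
\E[f(\zeta)\mid\bX]\to_d\E\bigl[f\bigl(qZ_0+\sqrt{1-q^2}\,Z_1\bigr)\bigm|Z_0\bigr].
\]
Take $f_C(x)=\min\{e^{\beta x-\beta^2/2},C\}$. By \eqref{eq:L}, $\cL$ converges in law to a variable of mean one. Since $\cL\ge0$ and $\E\cL=1$, it is uniformly integrable. Hence $\limsup_N\E|\cL-f_C(\zeta)|\to0$ as $C\to\infty$. It follows that
$\E[\cL\mid\bX]\to_d\exp(\beta qZ_0-\beta^2q^2/2)$.\qed

\subsection{The frontier (Theorem~\ref{thm:frontier})}
\label{app:frontier}

The constant test shows that $\pi_N(d)\ge\alpha$.

\emph{Attainability in (i) and (ii).}
If $h_N\to\infty$, then $s\to\infty$. By Theorem~\ref{thm:null}(i), flagging when $Z$ exceeds a large constant has level $\alpha$ for large $N$. By Theorem~\ref{thm:null}(ii), its worst-case power tends to one.

Under the assumptions of (ii), take any sequence in $\cH_1(d)$. Pass to a subsequence on which $D$ either tends to zero or stays bounded away from zero. In the first case $\mu\ge\cI h-o_p(1)$ by Theorem~\ref{thm:null}(iii). In the second $\mu\to_p\infty$, because $s\gg\sqrt N$. So the test $Z>z_{1-\alpha}$ has asymptotic size $\alpha$ and worst-case power at least $\Phi(\cI h-z_{1-\alpha})-o(1)$. Using a nominal level $\alpha'<\alpha$ and letting $\alpha'\uparrow\alpha$ gives the same lower bound for $\pi_N(d)$.

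\emph{The priors.}
In \eqref{eq:prior} take $\ell'=(1+\varepsilon)\ell$ with $\varepsilon>0$ small, and define $\tau$ by
\[
\frac{2K\tau^2}{1+\tau^2}=(1+\varepsilon)d^2 .
\]
Then $\limsup\tau<\tan\bar\theta$. Up to $O_p(N^{-1/2})$, we have $B^\top B=\Xi^\top\Xi=\ell'I$ and $B^\top\Xi=0$. If $V_0$ is an orthonormal basis of the range of $B$, the $\tan\theta_k$ are the singular values of $\tau(I-P_1)\Xi(V_0^\top B_\tau)^{-1}$. They therefore equal $\tau(1+o_p(1))$. The top $K$ eigenvalues of $\Sigma_2$ are $1+\ell'(1+\tau^2)+o_p(1)$.

By the choice of $L$, with probability tending to one the pair $(\Sigma_1,\Sigma_2)$ lies in $\cH_0$ under $\Q_0$ and in $\cH_1(d)$ under $\Q_\tau$. Every level-$\alpha$ test thus satisfies
\begin{equation}
\E_{\Q_0}\varphi\le\alpha+o(1),\qquad \inf_{\cH_1(d)}\E\varphi\le\E_{\Q_\tau}\varphi+o(1).
\label{eq:reduction}
\end{equation}

\emph{Impossibility in (i).}
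Revealing $(B,F)$ can only increase the Kullback--Leibler divergence. With the $\epsilon_k$ of Appendix~\ref{app:LR}, for every $s\ge1$,
\[
\mathrm{KL}(\Q_\tau\|\Q_0)\le\frac N2\,\E\sum_k\{\epsilon_k-\log(1+\epsilon_k)\}
\le\frac{\tau^4\ell'^2}{4N}\,\E\|F^\top\Pi F\|_F^2=O(h_N^2).
\]
Pinsker's inequality and \eqref{eq:reduction} complete (i).

\emph{Impossibility in (ii).}
Here $d\to0$, so Proposition~\ref{prop:LR} applies with $h'=(1+\varepsilon)h$. For every $x>0$,
\[
\E_{\Q_\tau}\varphi\le x\,\E_{\Q_0}\varphi+1-\E_{\Q_0}\min\{d\Q_\tau/d\Q_0,\ x\}.
\]
With $x=\exp(\sigma z_{1-\alpha}-\sigma^2/2)$, the right side has limit superior at most $\Phi(\sigma-z_{1-\alpha})$. As $\varepsilon\downarrow0$, $\sigma\to\cI h$. This proves \eqref{eq:frontier}.

\emph{Part (iii).}
Shrinking the hypotheses cannot lower the minimax power, so only the upper bound needs proof. The priors above are Gaussian with unit bulk, and $\Sigma_1=\Sigma_2$ under $\Q_0$. This settles the first restriction.

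For the second, replace each fresh return $r_t$ by $(r_t+\tau z_t')/\sqrt{1+\tau^2}$, with independent $z'_t\sim N(0,I)$ and the same $\tau$ under both hypotheses. A test of the modified data is a randomized test of the original data, so the power bound persists. Under the null, $\Sigma_2$ becomes $I+BB^\top/(1+\tau^2)$. Since $\tau\to0$, the pair still lies in $\cH_0$ with probability tending to one. Under the alternative, $\Sigma_2$ becomes $I+B'B'^\top$ with $B'=B_\tau/\sqrt{1+\tau^2}$.

Now replace $B'$ by $B''=B'(B'^\top B')^{-1/2}(B^\top B)^{1/2}$. This keeps its range and makes the pair a pure rotation. Since $\|B''-B'\|_F=O_p(N^{-1/2})$, the conditional Kullback--Leibler divergence between the two laws of the fresh sample is $O_p(s/N)=o_p(1)$. The replacement therefore changes the mixture by $o(1)$ in total variation.

\emph{Part (iv).}
We use a truncated second moment, as in \citet{Perry2018}. Choose $\varepsilon$ so small that $(1+\varepsilon)^2\ell'^2<c$. Split the rows of $F$ into $F_{\rm o}$ (reference) and $F_{\rm n}$ (fresh). The event
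\[
\mathcal E=\bigl\{\|B\|^2\le(1+\varepsilon)\ell',\ \ \|\Xi\|^2\le2\ell',\ \
\|F_{\rm o}\|^2\le(1+\varepsilon)M,\ \ \|F_{\rm n}\|^2\le\sqrt{sN}\bigr\}
\]
has probability tending to one. For $u\in\{0,\tau\}$, let $\cL_u$ be the density, with respect to the law of pure noise $E$, of the part of $\Q_u$ on which $\mathcal E$ occurs. Let primes on $B,F,\mathcal E$ now denote an independent copy. Gaussian integration gives, for $u,v\in\{0,\tau\}$,
\[
\begin{gathered}
\E_{\rm noise}\,\cL_u\cL_v=\E\bigl[\mathbf1_{\mathcal E}\mathbf1_{\mathcal E'}\,e^{X+Y_{uv}}\bigr],\\
X=\langle BF_{\rm o}^\top,B'F_{\rm o}'^\top\rangle,\qquad
Y_{uv}=\langle B_uF_{\rm n}^\top,B_v'F_{\rm n}'^\top\rangle .
\end{gathered}
\]
Integrate first over $F'$ and then over the Gaussian matrix $B'$ or $B'_v$. For large $N$ this yields
\begin{equation}
\begin{aligned}
\E\,\mathbf1_{\mathcal E}e^{pX}&\le\bigl(1-p^2(1+\varepsilon)^2\ell'^2M/N\bigr)^{-K^2/2},\\
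\E\,\mathbf1_{\mathcal E}e^{tY_{uv}}&\le\bigl(1-Ct^2\sqrt{s/N}\bigr)^{-K^2/2},
\end{aligned}
\label{eq:second}
\end{equation}
for some fixed $p>1$ and every fixed real $t$. The first bound stays finite. The second tends to one, which forces $\mathbf1_{\mathcal E}(e^{Y_{uv}}-1)\to0$ in every $L^r$, $r<\infty$. By H\"older's inequality, all four moments $\E_{\rm noise}\cL_u\cL_v$ equal $\E[\mathbf1_{\mathcal E}\mathbf1_{\mathcal E'}e^X]+o(1)$. Hence $\E_{\rm noise}(\cL_\tau-\cL_0)^2\to0$. The total variation distance between $\Q_\tau$ and $\Q_0$ tends to zero, and \eqref{eq:reduction} gives (iv).

\emph{Part (v).}
Fix $P_1$ and let $\Sigma_1=I+\ell P_1$. Under the null take $\Sigma_2=\Sigma_1$. Under the alternative take $\Sigma_2=\Sigma_1+\Xi\Xi^\top$, where the $K$ columns of $\Xi$ are independent $N(0,\ell''(I-P_1)/N)$ and $(1+\ell)^2<1+\ell''<L$. With probability tending to one, $\Sigma_2\in\cC$ and its top-$K$ eigenspace is the range of $\Xi$, so that $P_1P_2=0$.

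The two laws differ only in the component of the fresh returns orthogonal to $P_1$, which is independent of the rest of the data. That component is pure noise in dimension $N-K$ under the null, and noise plus $\Xi F_{\rm n}^\top$ under the alternative. Truncate to $\|\Xi\|^2\le2\ell''$ and $\|F_{\rm n}\|^2\le\sqrt{sN}$. The truncated likelihood ratio has mean $1-o(1)$. By the computation giving the second bound in \eqref{eq:second}, its second moment is at most $1+o(1)$. The total variation distance therefore tends to zero.\qed

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(1998)]{BaiSilverstein1998}
Z.~D. Bai and J.~W. Silverstein. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 26, 1998.

\bibitem[Baik and Silverstein(2006)]{BaikSilverstein2006}
J.~Baik and J.~W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97, 2006.

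\bibitem[Bao et~al.(2022)]{Bao2022}
Z.~Bao, X.~Ding, J.~Wang and K.~Wang. Statistical inference for principal components of spiked covariance matrices. \emph{Ann. Statist.} 50, 2022.

\bibitem[Davis and Kahan(1970)]{DavisKahan1970}
C.~Davis and W.~M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.

\bibitem[El~Alaoui and Jordan(2018)]{ElAlaouiJordan2018}
A.~El~Alaoui and M.~I. Jordan. Detection limits in the high-dimensional spiked rectangular model. \emph{Conference on Learning Theory}, 2018.

\bibitem[Fan et~al.(2024)]{Fan2024}
J.~Fan, Y.~Li, N.~Xia and X.~Zheng. Tests for principal eigenvalues and eigenvectors. arXiv:2405.06939, 2024.

\bibitem[Ingster et~al.(2010)]{Ingster2010}
Yu.~I. Ingster, A.~B. Tsybakov and N.~Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.

\bibitem[Koman(2026)]{Koman2026}
A.~Koman. Error propagation in spectral functionals of shrinkage covariance estimators: perturbation bounds and calibrated inference. arXiv:2607.06373, 2026.

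\bibitem[Mestre(2008)]{Mestre2008}
X.~Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory} 54, 2008.

\bibitem[Onatski et~al.(2013)]{Onatski2013}
A.~Onatski, M.~J. Moreira and M.~Hallin. Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 2013.

\bibitem[Paul(2007)]{Paul2007}
D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 2007.

\bibitem[Perry et~al.(2018)]{Perry2018}
A.~Perry, A.~S. Wein, A.~S. Bandeira and A.~Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2018.

\bibitem[Riabov et~al.(2025)]{Riabov2025}
V.~Riabov, K.~Tikhonov and J.-P. Bouchaud. Eigenvector overlaps of sample covariance matrices with intersecting time periods. arXiv:2509.25076, 2025.

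\bibitem[Schott(1988)]{Schott1988}
J.~R. Schott. Common principal component subspaces in two groups. \emph{Biometrika} 75, 1988.

\bibitem[Silin and Fan(2020)]{SilinFan2020}
I.~Silin and J.~Fan. Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810, 2020.

\bibitem[Silverstein and Choi(1995)]{SilversteinChoi1995}
J.~W. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54, 1995.

\bibitem[Wang et~al.(2026)]{WangYangHan2026}
Z.~Wang, Q.~Yang and X.~Han. Robust inference for spiked eigenspace under elliptical distributions. arXiv:2611.00538, 2026.

\bibitem[Xu et~al.(2026)]{XuWenFeng2026}
X.~Xu, M.~Wen and L.~Feng. Two-sample tests for principal eigenvalues and eigenvectors in high-dimensional elliptical factor models. arXiv:2609.37906, 2026.

\bibitem[Yin and Zhou(2024)]{YinZhou2024}
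Y.~Yin and W.~Zhou. Inference for spiked eigenstructure under generalized covariance and correlation models. arXiv:2408.13848, 2024.

\bibitem[Zheng and Li(2011)]{ZhengLi2011}
X.~Zheng and Y.~Li. On the estimation of integrated covariance matrices of high dimensional diffusion processes. \emph{Ann. Statist.} 39, 2011.

\bibitem[Zhong and Chen(2011)]{ZhongChen2011}
P.-S. Zhong and S.~X. Chen. Tests for high-dimensional regression coefficients with factorial designs. \emph{J. Amer. Statist. Assoc.} 106, 2011.

\end{thebibliography}

\end{document}
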